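\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Online Recovery of Low-Rank Structure in Nonlinear Stochastic Systems under Unknown Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of the rank $r$ and the column space of a parameter matrix that acts on a $d$-dimensional regressor through an unknown link of smoothness $s>1$. The regressors may be generated by unknown, time-varying feedback, and no dither is recorded. We assume martingale difference noise with bounded conditional variance, nondegenerate gradients along the trajectory, and that the $k$-th regressor has conditional Fisher information $O(\delta_k^{-2})$ for a known nonincreasing sequence $\{\delta_k\}$. A two-stage online algorithm builds instruments from the regressors alone and then thresholds singular values. We prove the following. (i) If $r<2s$ and $\sum_k\delta_k^2=\infty$, the rank is almost surely found after finitely many observations, and the column space is estimated at the optimal rate $(\sum_{k\le N}\delta_k^2)^{-1/2}$. (ii) If $r\ge 2s$ and $\delta_k=k^{-\alpha}$, recovery succeeds for $\alpha<s/r$. (iii) For $2\le r<d$ and noninteger $s$ these conditions are necessary for every algorithm. In particular, ranks up to $r$ are then identifiable under $\delta_k=k^{-\alpha}$ if and only if $\alpha\le1/2$ and $\alpha<s/r$. The threshold depends on the rank and not on $d$. The cost per step is polynomial in $N$, with an exponent of order $d^2$.
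\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} stochastic systems often respond to only a few linear combinations of their regressors. Finding the number of these combinations and the space they span is a basic step in model reduction. In closed loop the task is delicate. The controller correlates regressors with past noise, it may change over time, and good performance requires the probing signal to die out. This work determines how much probing is needed when both the nonlinearity and the controller are unknown.

For linear models, rank selection by penalization is well developed \cite{bunea,chendong,zheng}. Fu, Zhou, Hu, and Zhao \cite{fu} treat regressors generated by feedback. They combine recursive least squares (LS) with a weighted nuclear norm criterion and identify the rank in finite time under the condition $\log\lambda_{\max}(N)=o(\lambda_{\min}(N))$ of Lai and Wei \cite{laiwei} on the Gram matrix. They leave the low-rank identification of nonlinear systems as an open direction.

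In statistics, the nonlinear problem is known as the multi-index model. Average derivative estimators \cite{hardle} and their structure-adaptive refinements \cite{hristache} are designed for exogenous regressors. Dependent data have been treated under stationarity and mixing \cite{xia}, and single-index models have been treated with integrated regressors \cite{dong}. The borderline at which the dimension equals twice the smoothness is familiar from semiparametric problems with independent observations \cite{robins,wang}.

In systems and control, closed-loop guarantees for nonlinear plants typically assume a known parametrization \cite{siriya,zhang}, and nonparametric structure selection relies on ergodicity \cite{zhao}. In the literature on adaptive experiments, online debiasing handles linear models without knowledge of the policy \cite{deshpande,khamaru}, whereas the semiparametric theory of \cite{lin} uses known assignment probabilities.

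To our knowledge, no existing result identifies the rank when the link is nonparametric, the feedback is unknown and non-stationary, and the excitation vanishes. The linear theory does not transfer directly, because even $\lambda_{\min}(N)\asymp N$ does not ensure identifiability (Remark \ref{rem:gram}). Moreover, a link of smoothness $s$ in $r$ variables is fitted with a cumulative squared error of order $N^{r/(2s+r)}$. An argument modeled on \cite{laiwei} would ask the probing energy to exceed this power of $N$.

In this paper we show that much less is needed. We measure the excitation at time $k$ by a number $\delta_k$, which can be read as the size of an unrecorded dither, and put $\Lambda_N=\sum_{k\le N}\delta_k^2$. Under Assumptions \ref{as:noise}--\ref{as:nondeg} on the noise, the conditional Fisher information, the smoothness $s>1$, and the gradients of the link, we establish the following results:
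\begin{itemize}
\item[(i)] The rank is identified in finite time if $r<2s$ and $\Lambda_N\to\infty$, however slowly. For $r\ge2s$ it suffices that $\Lambda_N/(N^{1-2s/r}\log^9N)\to\infty$.
\item[(ii)] Under these conditions the column space is estimated at the rate $\Lambda_N^{-1/2}$ if $r<2s$. For $r\ge2s$ the rate is $N^{1/2-s/r}\Lambda_N^{-1/2}$ up to a logarithmic factor.
\item[(iii)] For $2\le r<d$, no algorithm identifies all ranks up to $r$ if $\Lambda_N$ is bounded, or if $\delta_k=O(k^{-s/r})$ with $s$ noninteger. For $r<d$ the first rate in (ii) is minimax optimal. The second is optimal up to logarithms when $\delta_k=k^{-\alpha}$ with $1/r<\alpha<s/r$.
\end{itemize}
One algorithm achieves (i) and (ii). It uses $\{\delta_k\}$, but not the rank, the smoothness, or the noise level.

The algorithm estimates neither the link nor the controller. It chooses instruments online so that an integration-by-parts identity nearly holds on the sample, for all low-rank functions at once. This construction draws on average derivatives with several test functions \cite{hardle,hristache}, balancing weights \cite{hirshberg} and their online linear version \cite{deshpande}, score matching \cite{hyvarinen}, and approachability with smooth norms \cite{blackwell,juditsky}. The main new step is Lemma \ref{lem:energy}. It shows that the identity can be enforced with energy $O(\Lambda_N)$, although the law of the regressor changes at every step and cannot be learned.

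Section \ref{sec:alg} formulates the problem and the algorithm. Section \ref{sec:th} states the results, Section \ref{sec:ex} gives two examples, and Section \ref{sec:con} concludes. The proofs are in the appendix.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_i(\cdot)$ for the $i$-th largest singular value, and $e_a$ for a coordinate vector. The gradient $\nabla f$ of $f:\R^d\to\R^n$ is a $d\times n$ matrix. The space $C^s$ consists of functions with bounded derivatives up to order $\lceil s\rceil-1$, those of top order being H\"older continuous with exponent $s+1-\lceil s\rceil$. For a multi-index $\nu$, $T_\nu(z)=\prod_aT_{\nu_a}(z_a)$ is the product of Chebyshev polynomials, where $T_m(\cos t)=\cos mt$. The constants $c,C>0$ do not depend on time and may change from line to line.

\section{Problem Formulation and Online Algorithm for Low-Rank Recovery}\label{sec:alg}

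Consider the system
\begin{align}\label{eq:sys}
y_{k+1}=h(\Theta^\top\varphi_k)+\varepsilon_{k+1},\quad k\ge1,
\end{align}
with $\varphi_k\in\R^d$, $d\ge2$, and $y_{k+1},\varepsilon_{k+1}\in\R^n$. The link $h$ and the matrix $\Theta$, of rank $r\in\{1,\dots,d\}$, are unknown. Only $\{\varphi_k,y_{k+1}\}$ is observed. The model of \cite{fu} is the case in which $h$ is the identity.

Let $U\in\R^{d\times r}$ have orthonormal columns spanning the column space of $\Theta$, and write
\begin{align*}
f(x)\triangleq h(\Theta^\top x)=g(U^\top x),\qquad \Pi\triangleq UU^\top.
\end{align*}
The remaining factors of $\Theta$ are absorbed by the link, so the targets are $r$ and $\Pi$.

A sequence $1=\delta_1\ge\delta_2\ge\dots>0$ is given. Set
\begin{align*}
\Lambda_N\triangleq\sum_{k=1}^N\delta_k^2,\qquad \ell_N\triangleq\log(e+\Lambda_N).
\end{align*}
Units are chosen so that the operating region of interest is $\mathbb B=\{x:\|x\|\le1/2\}$. Regressors may leave $\mathbb B$, and such samples are ignored. Let $\chi_0(x)=(\max\{1-4\|x\|^2,0\})^2$. Enumerate the monomials in $x$. For $l\ge1$, let the window $\chi_l$ be $\chi_0$ times the $l$-th monomial, scaled by a positive constant so that $|\chi_l|\le2^{-l}$ and $\|\nabla\chi_l\|\le2^{-l}$.

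The first stage seeks instruments $b_k^l\in\R^d$, computed from $\varphi_1,\dots,\varphi_k$, such that
\begin{align}\label{eq:goal}
\sum_{k\le N}b_k^l\,y_{k+1}^\top\approx\sum_{k\le N}\delta_k^2\chi_l(\varphi_k)\nabla f(\varphi_k).
\end{align}
The columns of the right side lie in the range of $\Pi$. The instruments are built from three objects.

\emph{Rotations.} Let $Q=d(d-1)/2$. By the Givens factorization, every $O\in SO(d)$ is a product of $Q$ rotations in a fixed sequence of coordinate planes. For $j\ge0$, let $\mathcal N_j$ be the family obtained by giving each angle $4d^32^j$ equally spaced values on the circle.

\emph{Test fields.} An index is a tuple $\lambda=(\rho,j,O,a,\nu)$, where $1\le\rho,a\le d$, $j\ge0$, $O=[o_1,\dots,o_d]\in\mathcal N_j$, and $\nu\in\{0,\dots,2^j-1\}^\rho$. Its vector field is
\begin{align}\label{eq:field}
F_\lambda(x)\triangleq w_\lambda\,2^{-j\rho/2}\,T_\nu(o_1^\top x,\dots,o_\rho^\top x)\,o_a .
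\end{align}
If $a>\rho$, then $\dv F_\lambda=0$. In this case $w_\lambda=1$, and $\lambda$ is active from time $2^j$ on. If $a\le\rho$, then $w_\lambda=1/\ell_{t_j}$, and $\lambda$ is active from time
\begin{align*}
t_j\triangleq\min\big\{k:\ 2^j\le\min\{k,\ell_k/\delta_k\}\big\}
\end{align*}
on. The finite set of indices active at time $k$ is denoted by $\mathcal A_k$.

\emph{Potential.} For a finitely supported array $D=(D(\lambda))$, let $D(\rho,j,O)$ be the block of entries indexed by $(a,\nu)$. Define
\begin{align}\label{eq:pot}
\Phi(D)\triangleq\frac12\sum_{\rho=1}^d\sum_{j\ge0}\omega_j\Big(\sum_{O\in\mathcal N_j}\|D(\rho,j,O)\|^{p_j}\Big)^{2/p_j},
\end{align}
where $p_j=2+\log|\mathcal N_j|$ and $\omega_j=[e^2d\,p_j(j+1)(j+2)]^{-1}$. Write $\partial_\lambda\Phi$ for the derivative with respect to $D(\lambda)$.

In Algorithm \ref{alg}, the array $D^l_N$ records how far each test field is from satisfying the analogue of (\ref{eq:goal}). Each new instrument is chosen to push $\Phi(D_N^l)$ down.

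\begin{algorithm}
\caption{Online recovery of the rank and the column space}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initials:} $\{\delta_k\}$. All $D^l$, $b^l$, and $K^l$ are zero until first updated.
\FOR{$N=1,2,\dots$}
\STATE \textbf{Step 1: Recursive instruments.} For $l=1,\dots,N$, set
\STATE $\quad H_N^l=\sum_{\lambda\in\mathcal A_N}\partial_\lambda\Phi(D_N^l)\,F_\lambda$
\STATE $\quad b_N^l=-\frac12H_N^l(\varphi_N)\,\mathbb I\{\varphi_N\in\mathbb B\}$
\STATE $\quad D_{N+1}^l(\lambda)=D_N^l(\lambda)+(b_N^l)^\top F_\lambda(\varphi_N)-\delta_N^2\chi_l(\varphi_N)\dv F_\lambda(\varphi_N),\quad\lambda\in\mathcal A_N$
\STATE $\quad K_N^l=K_{N-1}^l+b_N^l\,y_{N+1}^\top$
\STATE \textbf{Step 2: Recovery of the low-rank structure.}
\STATE $\quad X_N=\Lambda_N^{-1}[K_N^1,\dots,K_N^N]$
\STATE $\quad \widehat r_N=\#\{i:\sigma_i(X_N)>1/\ell_N\}$
\STATE $\quad \widehat\Pi_N=$ the projection onto the first $\widehat r_N$ left singular vectors of $X_N$
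\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The two-stage layout follows \cite{fu}, with instruments in place of LS and hard thresholding in place of shrinkage. Past data are never revisited. However, the memory and the number of arithmetic operations at step $N$ are $O(N^{1+d(d+1)/2})$ for fixed $d$. The algorithm shows what is statistically possible, and we do not claim that it is practical for large $d$.
\end{remark}

\section{Theoretical Properties of the Algorithm}\label{sec:th}

We use the following assumptions.

\begin{assumption}\label{as:noise}
For a filtration $\{\mathcal F_k\}$, both $\varphi_k$ and $\varepsilon_k$ are $\mathcal F_k$-measurable, $\E[\varepsilon_{k+1}|\mathcal F_k]=0$, and $\E[\|\varepsilon_{k+1}\|^2|\mathcal F_k]\le\sigma^2$ for a constant $\sigma$.
\end{assumption}

\begin{assumption}\label{as:score}
Let $\mathcal G_k=\sigma\{\varphi_1,\dots,\varphi_k\}$. There are a constant $I_0$ and random vectors $S_k$ with $\E\|S_k\|^2\le I_0\delta_k^{-2}$ such that, for every compactly supported $C^1$ vector field $F$,
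\begin{align}\label{eq:stein}
\E[\dv F(\varphi_k)\,|\,\mathcal G_{k-1}]=\E[S_k^\top F(\varphi_k)\,|\,\mathcal G_{k-1}].
\end{align}
\end{assumption}

\begin{assumption}\label{as:smooth}
For some $s>1$ and $L<\infty$, $\|g\|_{C^s([-1,1]^r)}\le L$.
\end{assumption}

\begin{assumption}\label{as:nondeg}
Almost surely $\liminf_{N}\sigma_r(\Gamma_N)>0$, where
\begin{align*}
\Gamma_N\triangleq\Lambda_N^{-1}\sum_{k=1}^N\delta_k^2\chi_0(\varphi_k)\nabla f(\varphi_k)\nabla f(\varphi_k)^\top.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:exc}
$\Lambda_N\to\infty$. If $r\ge2s$, then also $\Lambda_N/(N^{1-2s/r}\log^9N)\to\infty$.
\end{assumption}

\begin{remark}\label{rem:score}
Suppose that, given some $\sigma$-field containing $\mathcal G_{k-1}$, the regressor $\varphi_k$ has a weakly differentiable density $p$. Integration by parts and the tower property give (\ref{eq:stein}) with $S_k=-\nabla\log p(\varphi_k)$. Thus Assumption \ref{as:score} bounds the mean conditional Fisher information. For instance, it holds if $\varphi_k=\bar\varphi_k+\delta_k\xi_k$, where $\xi_k$ is standard Gaussian and independent of $(\bar\varphi_k,\mathcal G_{k-1})$. This is a form of diminishing excitation \cite{chenguo}, and $\bar\varphi_k$ may depend on the past and on the true system in any way. The algorithm observes none of $\bar\varphi_k$, $\xi_k$, and $S_k$. Uniform and discrete dithers are not covered.
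\end{remark}

\begin{remark}\label{rem:gram}
No lower bound on the eigenvalues of the Gram matrix can replace Assumption \ref{as:score}. Regressors spread over the surface $x_3=x_1+x_2^2$ in $\R^3$ have $\lambda_{\min}(N)\asymp N$. Yet on them the rank-one map $x_3$ and the rank-two map $x_1+x_2^2$ agree. Assumption \ref{as:nondeg} says that the trajectory visits points where the link uses all $r$ directions. If $\nabla g$ has rank $r$ everywhere, it only requires $\liminf_N\Lambda_N^{-1}\sum_{k\le N}\delta_k^2\chi_0(\varphi_k)>0$.
\end{remark}

The rates are expressed through
\begin{align*}
\gamma_N\triangleq\frac{\vartheta_N}{\sqrt{\Lambda_N}},\qquad
\vartheta_N\triangleq\begin{cases}1,&r<2s,\\ N^{1/2-s/r}\log^{5/2}(e+N),&r\ge2s.\end{cases}
\end{align*}
Since $\Lambda_N\le N$, Assumption \ref{as:exc} implies $\ell_N^2\gamma_N\to0$.

\subsection{Convergence of Estimates for Matrix Rank}

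We begin with two lemmas on the first stage. Define
\begin{align*}
Z_{N,l}^2\triangleq2\Phi(D_{N+1}^l)+\sum_{k=1}^N\|b_k^l\|^2,\qquad Z_N^2\triangleq\sum_{l\ge1}Z_{N,l}^2 .
\end{align*}

\begin{lemma}\label{lem:energy}
Under Assumption \ref{as:score}, $\E Z_N^2\le C\Lambda_N$, where $C$ depends only on $d$ and $I_0$. If $\Lambda_N\to\infty$, then also $Z_N^2=o(\Lambda_N\ell_N^2)$ a.s.
\end{lemma}
\begin{IEEEproof}
The identity (\ref{eq:stein}) bounds the drift of the potential by the size of the instrument itself. See Appendix B.
\end{IEEEproof}

Let $G_N$ be the infinite block row whose $l$-th block is $\Lambda_N^{-1}\sum_{k\le N}\delta_k^2\chi_l(\varphi_k)\nabla f(\varphi_k)$. We pad $X_N$ with zero blocks to match it.

\begin{lemma}\label{lem:error}
Let Assumptions \ref{as:noise}--\ref{as:smooth} hold and $\Lambda_N\to\infty$. There are random variables $Y_N\ge0$ with $\E Y_N^2\le C$ and $Y_N=o(\ell_N)$ a.s., and numbers $\beta_N\to0$, such that
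\begin{align}
\|(I-\Pi)X_N\|&\le C\gamma_NY_N,\label{eq:null}\\
\|X_N-G_N\|&\le C(\ell_N\gamma_N+\ell_N^{-1})Y_N+\beta_N.\label{eq:signal}
\end{align}
Here $C$ and $\beta_N$ depend only on $d,n,r,s,L,I_0,\sigma$, and $\{\delta_k\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{theorem}\label{th:rank}
Under Assumptions \ref{as:noise}--\ref{as:exc}, almost surely $\widehat r_N=r$ for all sufficiently large $N$.
\end{theorem}
\begin{IEEEproof}
The bound (\ref{eq:signal}) keeps $r$ singular values away from zero, and (\ref{eq:null}) places the others below the threshold. See Appendix D.
\end{IEEEproof}

\subsection{Convergence of Estimates for the Column Space}

\begin{theorem}\label{th:space}
Under Assumptions \ref{as:noise}--\ref{as:exc},
\begin{align*}
\|\widehat\Pi_N-\Pi\|=O_p(\gamma_N),\qquad \|\widehat\Pi_N-\Pi\|=o(\ell_N\gamma_N)\quad\text{a.s.}
\end{align*}
More precisely, for each $c_0>0$ there are $C$ and $N_0$, depending only on $c_0$ and the quantities listed in Lemma \ref{lem:error}, such that for $N\ge N_0$ and $t>0$,
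\begin{align}\label{eq:tail}
\PP\big\{\sigma_r(\Gamma_N)\ge c_0,\ \|\widehat\Pi_N-\Pi\|>t\gamma_N\big\}\le C(t^{-2}+\ell_N^{-2}).
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

\begin{remark}
For $\delta_k\equiv1$, Assumption \ref{as:exc} holds for every $r$ and $s$. If moreover $r<2s$, the rate is $N^{-1/2}$, with no logarithmic loss from the feedback or the unknown link.
\end{remark}

\subsection{Necessity of the Excitation Conditions and Optimality of the Rates}

In this subsection a \emph{system} comprises $f$, the noise, and the mechanism generating the regressors. An estimator is any measurable, possibly randomized, function of the observations. It may use $\{\delta_k\}$ and all constants in the assumptions.

\begin{theorem}\label{th:imp}
Let $2\le r\le d-1$ and $s>1$. Suppose that either
\begin{itemize}
\item[(a)] $\sum_k\delta_k^2<\infty$, or
\item[(b)] $s$ is not an integer and $\delta_k=O(k^{-s/r})$.
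\end{itemize}
Then no estimator converges in probability to the true rank for all systems of rank $1$ or $r$ that satisfy Assumptions \ref{as:noise}--\ref{as:nondeg}. The same holds for estimators of $\Pi$.
\end{theorem}
\begin{IEEEproof}
In case (b), a mixture of systems of rank $r$ generates exactly the same law of observations as a linear system of rank one. See Appendix E.
\end{IEEEproof}

Say that \emph{ranks up to $r$ are identifiable} if one estimator almost surely equals the true rank for all large $N$, for every system of rank in $\{1,\dots,r\}$ that satisfies Assumptions \ref{as:noise}--\ref{as:nondeg}.

\begin{corollary}\label{cor}
Let $2\le r\le d-1$ and $s>1$.
\begin{itemize}
\item[(i)] If $r<2s$, ranks up to $r$ are identifiable if and only if $\sum_k\delta_k^2=\infty$.
\item[(ii)] If $s$ is not an integer and $\delta_k=k^{-\alpha}$ with $\alpha\ge0$, ranks up to $r$ are identifiable if and only if
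\begin{align*}
\alpha\le1/2\quad\text{and}\quad\alpha<s/r .
\end{align*}
\end{itemize}
In both cases Algorithm \ref{alg} succeeds whenever any estimator does.
\end{corollary}
\begin{IEEEproof}
Necessity is Theorem \ref{th:imp}. For sufficiency we check Assumption \ref{as:exc} for each rank $\rho\le r$. The stated conditions give $\Lambda_N\to\infty$, which is enough if $\rho<2s$. If $\rho\ge2s$ in (ii), then $\alpha<s/\rho\le1/2$, and $\Lambda_N\asymp N^{1-2\alpha}$ dominates $N^{1-2s/\rho}\log^9N$.
\end{IEEEproof}

For integer $s$, applying Theorem \ref{th:imp} with a slightly larger smoothness excludes every $\alpha>s/r$. Among power laws, only the endpoint $\alpha=s/r\le1/2$ is then left open.

\begin{theorem}\label{th:rate}
Let $1\le r\le d-1$ and $s>1$. Take $\underline\gamma_N=\Lambda_N^{-1/2}$. If $\sum_k\delta_k^r<\infty$, one may instead take $\underline\gamma_N=(\sum_{k\le N}\delta_k^{r/s})^{-s/r}$. There are $L,I_0,c_0>0$, independent of $N$, such that every estimator $\widetilde\Pi_N$ based on $N$ observations satisfies
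\begin{align*}
\sup\ \PP\big\{\|\widetilde\Pi_N-\Pi\|\ge\underline\gamma_N/2\big\}\ge1/4 .
\end{align*}
The supremum is over systems of rank $r$ with i.i.d.\ standard Gaussian noise that satisfy Assumptions \ref{as:noise}--\ref{as:smooth} with these constants and have $\sigma_r(\Gamma_m)\ge c_0$ for all $m\ge r$.
\end{theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\begin{remark}
For $r<2s$, Theorem \ref{th:rate} matches (\ref{eq:tail}). For $r\ge2s$ and $\delta_k=k^{-\alpha}$ with $1/r<\alpha<s/r$, it gives $\underline\gamma_N\asymp N^{\alpha-s/r}$, which matches up to the factor $\log^{5/2}N$. We do not claim an optimal rate when $r>2s$ and $\alpha\le1/r$. The rank-one system in Theorem \ref{th:imp}(b) has non-Gaussian noise. Theorem \ref{th:rate} shows that for $\alpha>s/r$ the minimax error for $\Pi$ stays bounded away from zero even with Gaussian noise.
\end{remark}

\section{Examples}\label{sec:ex}

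The following examples verify the assumptions analytically. No simulations are reported.

{\em Example 1)} Consider the closed loop
\begin{align*}
x_{k+1}=f(x_k,u_k)+w_{k+1},\qquad u_k=\pi_k(x_k)+\delta_k\xi_k,
\end{align*}
with $\varphi_k=(x_k,u_k)$, $y_{k+1}=x_{k+1}$, and independent standard Gaussian vectors $w_k,\xi_k$. The control law $\pi_k$ may be chosen in any way from the history up to time $k-1$, provided that its Lipschitz constant is at most a fixed number. Remark \ref{rem:score} gives
\begin{align*}
S_k=\big(w_k-\delta_k^{-1}\nabla\pi_k(x_k)\xi_k,\ \delta_k^{-1}\xi_k\big),
\end{align*}
so Assumption \ref{as:score} holds although only the input is dithered.

Suppose also that $f$ and the $\pi_k$ are uniformly bounded, that $g$ is locally $C^s$ with $\nabla g$ of rank $r$ everywhere, and that $\Lambda_N\to\infty$. After a fixed rescaling of the regressors, $\E[\chi_0(\varphi_k)|\mathcal F_{k-1}]\ge c$. The martingale strong law then gives Assumption \ref{as:nondeg}. For a $C^2$ plant of rank at most three, the dither $\delta_k=k^{-1/2}$ therefore suffices in every dimension. Its expected total energy is $O(\log N)$.

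{\em Example 2)} Take the linear system of \cite{fu}, with noise as in Assumption \ref{as:noise} and $\varphi_k=\bar\varphi_k+\delta_k\xi_k$ as in Remark \ref{rem:score}. Let the feedback keep $\bar\varphi_k$ in a fixed hyperplane through the origin, with $\|\bar\varphi_k\|=1/4$, and let $\delta_k^2=1/(k(1+\log k))$. Then $\lambda_{\min}(N)=O(\log\log N)$ and $\log\lambda_{\max}(N)\sim\log N$ a.s., so the Lai--Wei condition fails. Assumptions \ref{as:noise}--\ref{as:exc} hold with any $s>\max\{1,r/2\}$, and the rank is found in finite time. The two sets of assumptions are not nested, since \cite{fu} needs no conditional density.

\section{Conclusions}\label{sec:con}

Under a conditional Fisher information bound and a nondegeneracy condition, the rank and the column space of a nonlinear system can be recovered without knowing the link, the controller, or the dither. When the rank is less than twice the smoothness, divergence of the excitation energy is enough. For higher ranks below $d$, the critical decay of the excitation is $k^{-s/r}$. We have not established asymptotic normality, the third oracle property in \cite{fu}. That question remains open, as does the existence of an equally accurate algorithm whose cost is polynomial in $d$.

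\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\subsection{Preliminary Results}

\begin{lemma}[Bernstein and Jackson inequalities, see \cite{timan}]\label{lem:approx}
(a) A trigonometric polynomial $q$ of degree $m$ satisfies $\sup|q'|\le m\sup|q|$. Hence an algebraic polynomial $q$ of degree $m$ satisfies $|q'(z)|\le2m\sup_{[-1,1]}|q|$ for $|z|\le1/2$.

(b) For real $g\in C^s([-1,1]^r)$ and $j\ge0$, there is a polynomial $g_j$ of degree less than $2^j$ in each variable with $\sup_{[-1,1]^r}|g-g_j|\le C_{r,s}\|g\|_{C^s}2^{-js}$.
\end{lemma}

\begin{lemma}\label{lem:net}
If $q(O)$ is a vector-valued polynomial of degree at most $d2^j$ in the entries of $O$, then $\sup_{SO(d)}\|q\|\le2\max_{\mathcal N_j}\|q\|$.
\end{lemma}
\begin{IEEEproof}
For a unit vector $v$, the function $v^\top q$ is a trigonometric polynomial of degree at most $d2^j$ in each of the $Q$ angles. Round every angle to the grid. By Lemma \ref{lem:approx}(a), the value changes by at most
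\begin{align*}
Q\cdot d2^j\cdot\frac{\pi}{4d^32^j}\,\sup\|q\|\le\frac12\sup\|q\| .
\end{align*}
Apply this at a maximizer of $\|q\|$, with $v$ in the direction of $q$ there.
\end{IEEEproof}

\begin{lemma}\label{lem:smooth}
For finitely supported arrays $D$ and $E$,
\begin{align}
\Phi(D+E)&\le\Phi(D)+\langle\nabla\Phi(D),E\rangle+\tfrac12\max_{\rho,j,O}\|E(\rho,j,O)\|^2,\label{eq:sm}\\
\max_{O\in\mathcal N_j}\|D(\rho,j,O)\|&\le C(j+1)^{3/2}\sqrt{\Phi(D)}.\label{eq:block}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $p\ge2$ and vectors $x_O$, put $A=\sum_O\|x_O\|^p$. The function $\frac12A^{2/p}$ is $C^1$, and it is $C^2$ away from the origin. Since $t\mapsto t^{2/p}$ is concave, its second derivative in the direction $(y_O)$ is at most
\begin{align*}
(p-1)A^{2/p-1}\sum_O\|x_O\|^{p-2}\|y_O\|^2\le(p-1)\Big(\sum_O\|y_O\|^p\Big)^{2/p},
\end{align*}
where the last step is H\"older's inequality. For $p=p_j$ we have $|\mathcal N_j|^{1/p_j}\le e$, so this is at most $e^2p_j\max_O\|y_O\|^2$. As $\sum_{\rho,j}e^2p_j\omega_j=1$, (\ref{eq:sm}) follows. The bound (\ref{eq:block}) holds because $\omega_j^{-1}\le C(j+1)^3$.
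\end{IEEEproof}

\begin{lemma}\label{lem:rs}
Let $W_k\ge0$ be adapted to a filtration $\{\mathcal H_k\}$, with $W_0=0$. Suppose that $\E[W_k|\mathcal H_{k-1}]\le W_{k-1}+v_k$, where $v_k\ge0$ is $\mathcal H_{k-1}$-measurable and $\sum_{k\le N}\E v_k\le C\Lambda_N$ for all $N$. Then $\E W_N\le C\Lambda_N$. If $\Lambda_N\to\infty$, then $W_N=o(\Lambda_N\ell_N^2)$ a.s.
\end{lemma}
\begin{IEEEproof}
The first claim follows by summation. Put $m_k=\Lambda_k\ell_k^2$, which increases with $k$. Summation by parts and an integral comparison give $\sum_k\E v_k/m_k\le C\sum_k\delta_k^2/m_k<\infty$. Hence
\begin{align*}
W_N/m_N+\E\Big[\sum_{k>N}v_k/m_k\,\Big|\,\mathcal H_N\Big]
\end{align*}
is a nonnegative supermartingale, and it converges a.s. Its mean tends to zero, so the limit is zero by Fatou's lemma.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:energy}}

Fix $l\le k$ and omit $l$ from the notation. By induction, $D_k$ is $\mathcal G_{k-1}$-measurable and is bounded by a deterministic constant depending on $k$. All expectations below are therefore finite.

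On $\mathbb B$, the Chebyshev products in (\ref{eq:field}) are bounded by $1$, and their first partial derivatives are bounded by $2^{j+1}$. Also $w_\lambda\le1$. An active index with $a\le\rho$ satisfies
\begin{align*}
w_\lambda2^j\delta_k\le2^j\delta_{t_j}/\ell_{t_j}\le1 .
\end{align*}
Summing squares over $(a,\nu)$ shows that every block of $D_{k+1}-D_k$ has norm at most $\|b_k\|+2\sqrt d\,2^{-l}\delta_k$. Since $b_k^\top H_k(\varphi_k)=-2\|b_k\|^2$, (\ref{eq:sm}) gives
\begin{align}\label{eq:step}
\Phi(D_{k+1})\le\Phi(D_k)-\|b_k\|^2-\delta_k^2\chi(\varphi_k)\dv H_k(\varphi_k)+4d\,4^{-l}\delta_k^2 .
\end{align}

The field $\chi H_k$ is a finite combination of fixed compactly supported $C^1$ fields, with bounded $\mathcal G_{k-1}$-measurable coefficients. So (\ref{eq:stein}) applies to it. Put $V_k=\chi(\varphi_k)S_k-\nabla\chi(\varphi_k)$, which vanishes when $\varphi_k\notin\mathbb B$. Then
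\begin{align*}
-\delta_k^2\,\E[\chi(\varphi_k)\dv H_k(\varphi_k)|\mathcal G_{k-1}]
&=-\delta_k^2\,\E[V_k^\top H_k(\varphi_k)|\mathcal G_{k-1}]\\
&=2\delta_k^2\,\E[V_k^\top b_k|\mathcal G_{k-1}]\\
&\le\E\big[\tfrac12\|b_k\|^2+2\delta_k^4\|V_k\|^2\,\big|\,\mathcal G_{k-1}\big].
\end{align*}
Insert this in (\ref{eq:step}) and use $\|V_k\|^2\le2\cdot4^{-l}(\|S_k\|^2+1)$. We obtain
\begin{align*}
\E\big[2\Phi(D_{k+1})+\|b_k\|^2\,\big|\,\mathcal G_{k-1}\big]\le2\Phi(D_k)+4^{-l}v_k,
\end{align*}
where $v_k=8\delta_k^4(\E[\|S_k\|^2|\mathcal G_{k-1}]+1)+8d\delta_k^2$. Summing over $l$ gives $\E[Z_k^2|\mathcal G_{k-1}]\le Z_{k-1}^2+v_k$. Since $\E v_k\le8(I_0+1+d)\delta_k^2$, Lemma \ref{lem:rs} completes the proof.

\subsection{Proof of Lemma \ref{lem:error}}

\emph{Noise.} Let $M_N$ be the block row with blocks $\sum_{k\le N}b_k^l\varepsilon_{k+1}^\top$. Each $b_k^l$ is $\mathcal F_k$-measurable, so
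\begin{align*}
\E[\|M_k\|^2|\mathcal F_k]\le\|M_{k-1}\|^2+\sigma^2\sum_l\|b_k^l\|^2 .
\end{align*}
By Lemmas \ref{lem:energy} and \ref{lem:rs}, the variable $Y_N\triangleq(Z_N+\|M_N\|)/\sqrt{\Lambda_N}$ has the stated properties. The rest of the proof is deterministic.

\emph{Passing to the true subspace.} Choose $O\in SO(d)$ whose first $r$ columns form $U$. If $r=d$, this may require changing the sign of one column of $U$ and one argument of $g$. Fix $l$. Define $D_{N+1}^l(r,j,O)$ by the sums of Algorithm \ref{alg}, with the actual instruments, whether or not $O\in\mathcal N_j$. As a function of $O$, this block is a polynomial of degree at most $1+r(2^j-1)\le d2^j$. Lemma \ref{lem:net} and (\ref{eq:block}) give
\begin{align}\label{eq:true}
\|D_{N+1}^l(r,j,O)\|\le C(j+1)^{3/2}Z_{N,l}.
\end{align}

\emph{Expanding the link.} We treat each output coordinate separately, so let $g$ be scalar. With $g_j$ from Lemma \ref{lem:approx}(b), put $q_0=g_0$ and $q_j=g_j-g_{j-1}$, and write $q_j=\sum_\nu\widehat q_j(\nu)T_\nu$. Then $\sup|q_j|\le C2^{-js}$. Under the product arcsine probability measure, the $T_\nu$ are orthogonal with squared norms at least $2^{-r}$. Hence
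\begin{align}\label{eq:coef}
\|\widehat q_j\|\le C2^{-js}.
\end{align}
Apply Lemma \ref{lem:approx}(a) to each $q_i$ with $i>j$ and sum, using $s>1$. On $[-1/2,1/2]^r$ this gives
\begin{align}\label{eq:rem}
|g-g_j|\le C2^{-js},\qquad\|\nabla(g-g_j)\|\le C2^{-j(s-1)} .
\end{align}

Put $z_k=U^\top\varphi_k$, and interpret $\partial_ag$ as zero for $a>r$. For $1\le a\le d$ define
\begin{align*}
R_a^l\triangleq\sum_{k=l}^N\Big[(b_k^l)^\top o_a\,g(z_k)-\delta_k^2\chi_l(\varphi_k)\,\partial_ag(z_k)\Big].
\end{align*}
Only times with $\varphi_k\in\mathbb B$ contribute. Let $J=\lfloor r^{-1}\log_2N\rfloor$. Let $j_k$ be the largest $j\le J$ for which the indices $(r,j,\cdot,a,\cdot)$ are active at time $k$. Level $0$ is always active, and the levels become active in increasing order. In the $k$-th summand write $g=\sum_{j\le j_k}q_j+(g-g_{j_k})$. Exchanging the sums gives
\begin{align}\label{eq:dec}
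R_a^l=\sum_{j=0}^J2^{jr/2}\sum_\nu w_\lambda^{-1}\,\widehat q_j(\nu)\,D_{N+1}^l(\lambda)+\widetilde R_a^l,\qquad\lambda=(r,j,O,a,\nu).
\end{align}
Here $\widetilde R_a^l$ is defined like $R_a^l$, with $g-g_{j_k}$ in the $k$-th summand.

\emph{Directions $a>r$.} Here $w_\lambda=1$. By (\ref{eq:true}) and (\ref{eq:coef}), the double sum in (\ref{eq:dec}) is bounded in absolute value by
\begin{align*}
CZ_{N,l}\sum_{j=0}^J(j+1)^{3/2}2^{j(r/2-s)}\le C\vartheta_NZ_{N,l}.
\end{align*}
Also $2^{-j_k}\le2\max\{N^{-1/r},k^{-1}\}$. By (\ref{eq:rem}) and the Cauchy--Schwarz inequality,
\begin{align*}
|\widetilde R_a^l|\le CZ_{N,l}\Big(\sum_{k\le N}2^{-2sj_k}\Big)^{1/2}\le CZ_{N,l}\,(N^{1-2s/r}+1)^{1/2}.
\end{align*}
Therefore
\begin{align}\label{eq:Rnull}
|R_a^l|\le C\vartheta_NZ_{N,l},\qquad a>r.
\end{align}

\emph{Directions $a\le r$.} For an index active by time $N$ we have $w_\lambda^{-1}\le\ell_N$, and all other entries of $D_{N+1}^l$ vanish. So the double sum is bounded by $C\ell_N\vartheta_NZ_{N,l}$. Now $2^{-j_k}\le2\max\{N^{-1/r},k^{-1},\delta_k/\ell_k\}$, and
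\begin{align*}
\sum_{k\le N}(\delta_k/\ell_k)^{2s}\le\sum_{k\le N}\delta_k^2\ell_k^{-2}\le\int_0^{\Lambda_N}\frac{dt}{\log^2(e+t)}\le\frac{C\Lambda_N}{\ell_N^2}.
\end{align*}
Using both bounds in (\ref{eq:rem}), we find
\begin{align}\label{eq:Rsig}
|R_a^l|\le C\Big(\ell_N\vartheta_N+\frac{\sqrt{\Lambda_N}}{\ell_N}\Big)Z_{N,l}
+C2^{-l}\sum_{k\le N}\delta_k^2\max\{k^{-1/r},\ell_k^{-1}\}^{s-1}.
\end{align}
The last sum is deterministic. It is $o(\Lambda_N)$ because $\Lambda_N\to\infty$ and the maximum tends to zero.

\emph{Conclusion.} The $l$-th block of $\Lambda_N(I-\Pi)X_N$ equals $\sum_{a>r}o_aR_a^l$ plus the $l$-th block of $(I-\Pi)M_N$. Summing the squares of (\ref{eq:Rnull}) over $l$ proves (\ref{eq:null}).

Next, $\nabla f(\varphi_k)=\sum_{a\le r}o_a\partial_ag(z_k)$. So the $l$-th block of $\Lambda_N(X_N-G_N)$ equals $\sum_ao_aR_a^l$ plus the $l$-th block of $M_N$, minus the terms of $\Lambda_NG_N$ with $k<l$. These terms have total norm at most $Cl2^{-l}$. Hence (\ref{eq:Rnull}) and (\ref{eq:Rsig}) prove (\ref{eq:signal}).

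\subsection{Proof of Theorems \ref{th:rank} and \ref{th:space}}

We first show that for each $c_0>0$ there is $c_1>0$, depending only on $c_0,d,n,r,s,L$, such that
\begin{align}\label{eq:comp}
\sigma_r(\Gamma_N)\ge c_0\quad\Longrightarrow\quad\sigma_r(G_N)\ge c_1 .
\end{align}
Both matrices have their range in that of $U$. If (\ref{eq:comp}) failed, there would be a sequence of tuples $(U,g,\mu,v)$, with $\|g\|_{C^s}\le L$, $\mu$ a measure of mass at most one on $\mathbb B$, and $v$ a unit vector in the range of $U$, along which
\begin{align*}
\int\chi_0\|v^\top\nabla f\|^2d\mu\ge c_0,\qquad\int\chi_l\,v^\top\nabla f\,d\mu\to0\quad\text{for every }l\ge1 .
\end{align*}
Pass to a subsequence on which $U$ and $v$ converge, $\mu$ converges weakly, and $g$ converges in $C^1$. The last is possible by the Arzel\`a--Ascoli theorem, since $s>1$. In the limit, the vector measure $\chi_0v^\top\nabla f\,d\mu$ annihilates all polynomials, so it is zero. This contradicts the first inequality and proves (\ref{eq:comp}).

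Consider the event $\{\sigma_r(\Gamma_N)\ge c_0,\ Y_N\le c_2\ell_N\}$, and recall that $\ell_N^2\gamma_N\to0$. For $c_2$ small and $N\ge N_0$, Lemma \ref{lem:error} and (\ref{eq:comp}) give on this event
\begin{align*}
\sigma_r(X_N)\ge c_1/2>1/\ell_N,\qquad
\sigma_{r+1}(X_N)\le\|(I-\Pi)X_N\|\le Cc_2\ell_N\gamma_N<1/\ell_N ,
\end{align*}
with the convention $\sigma_{d+1}=0$. Hence $\widehat r_N=r$. Let $\widehat U\widehat\Sigma\widehat V^\top$ be the leading rank-$r$ part of the singular value decomposition of $X_N$. Then $\widehat U=X_N\widehat V\widehat\Sigma^{-1}$, and so
\begin{align}\label{eq:fin}
\|\widehat\Pi_N-\Pi\|=\sqrt2\,\|(I-\Pi)\widehat U\|\le\frac{\sqrt2\,\|(I-\Pi)X_N\|}{\sigma_r(X_N)}\le C\gamma_NY_N .
\end{align}
Markov's inequality for $Y_N^2$ now gives (\ref{eq:tail}).

By Assumption \ref{as:nondeg} and $Y_N=o(\ell_N)$, almost every trajectory lies in the above event for all large $N$, for some $c_0\in\{1,1/2,1/3,\dots\}$. This proves Theorem \ref{th:rank}. Together with (\ref{eq:fin}), it also gives the remaining claims of Theorem \ref{th:space}.

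\subsection{Proof of Theorem \ref{th:imp}}

\emph{Common setup.} Write $x=(z,u,x')\in\R^r\times\R\times\R^{d-r-1}$. Only the first output coordinate will carry a signal. The others are independent standard Gaussian noise and are omitted. Let $\{w_k\}$ be i.i.d.\ $N(0,1)$.

Fix an even density $\varpi$ supported in $[-1/(2d),1/(2d)]$ whose square root is smooth. It has finite Fisher information. Let $\xi_k\in\R^r$, $\xi_k'\in\R^{d-r-1}$, and $v_k\in\R$ have independent coordinates with density $\varpi$, independently of $\{w_k\}$. Each has norm at most $1/2$.

Put
\begin{align*}
\bar g(z)=z_1+\tfrac12\sum_{a=2}^rz_a^2 .
\end{align*}
The gradients $\nabla\bar g(e_a/8)$, $1\le a\le r$, are linearly independent. Let $B_k\subset\R^r$ be the ball of a small fixed radius around $e_a/8$, where $a\equiv k\pmod r$. A constant $\kappa>0$ will be taken small relative to this radius.

In all the constructions below, $z_k$ lies near $B_k$, $\|\varphi_k\|\le1/4$, and the rank-$r$ link is close to $\bar g$ in $C^1$. So any $r$ consecutive gradients form a matrix whose $r$-th singular value is bounded below. By monotonicity, for $m\ge r$,
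\begin{align*}
\sum_{1\le i\le m/r}\delta_{ir}^2\ge(\Lambda_m-\Lambda_{r-1})/r\ge c\Lambda_m .
\end{align*}
Hence $\sigma_r(\Gamma_m)\ge c_0$ for $m\ge r$, and Assumption \ref{as:nondeg} holds. It also holds for the rank-one map $f(x)=u$.

\emph{Case (a).} Let $a_k=\kappa\delta_k$, and let $c_k$ be the center of $B_k$. Set
\begin{align*}
z_k=c_k+a_k\xi_k,\qquad u_k=\bar g(z_k)+a_kv_k,\qquad x_k'=a_k\xi_k' .
\end{align*}
The Fisher information of $\varphi_k$ is $O(a_k^{-2})$. With the noise $w_k$, both $f(x)=\bar g(z)$ and $f(x)=u$ satisfy Assumptions \ref{as:noise}--\ref{as:nondeg}. The Kullback--Leibler divergence between the two laws of the whole data sequence is $\frac12\sum_ka_k^2\E v_k^2<\infty$. These laws are not mutually singular, so no estimator is consistent under both.

\emph{Case (b): the links.} Put $h_k=\kappa k^{-1/r}$ and $a_k=h_k^s$. Choose $c_k\in B_k$ successively so that
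\begin{align}\label{eq:sep}
\|c_k-c_i\|>h_k+a_i\quad\text{for all }i<k .
\end{align}
This is possible for small $\kappa$, since the excluded volume is at most
\begin{align*}
C\sum_{i<k}(h_k^r+a_i^r)\le C\Big(\kappa^r+\kappa^{rs}\sum_{i\ge1}i^{-s}\Big).
\end{align*}
Let $\psi$ be smooth, supported in the unit ball of $\R^r$, and equal to $1$ on the ball of radius $1/2$. Put $\psi_k(z)=\psi((z-c_k)/h_k)$. For signs $\zeta=(\zeta_k)$ define
\begin{align*}
g_\zeta=\bar g+\sum_{i\ge1}a_i\zeta_i\psi_i,\qquad g_{<k}=\bar g+\sum_{i<k}a_i\zeta_i\psi_i .
\end{align*}

By (\ref{eq:sep}), the supports with $2^m\le i<2^{m+1}$ have bounded overlap. The derivatives of order $q$ of their contribution are thus bounded by $C_qh^{s-q}$, where $h=h_{2^m}$. For $q=\lfloor s\rfloor$, the increment of such a derivative over a distance $t$ is at most $C\min\{h^{s-q},th^{s-q-1}\}$. Since $0<s-q<1$, the sum over $m$ is at most $Ct^{s-q}$. It follows that $g_\zeta$ and $g_{<k}$ are bounded in $C^s([-1,1]^r)$ and lie within $C\kappa^{s-1}$ of $\bar g$ in $C^1$, uniformly in $\zeta$ and $k$.

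\emph{Case (b): the data.} Given all the other variables, draw the $\zeta_k$ independently with $\PP\{\zeta_k=\pm1\,|\,v_k\}=(1\pm v_k)/2$. Set
\begin{align*}
z_k=c_k+a_k\xi_k,\quad u_k=g_{<k}(z_k)+a_kv_k,\quad x_k'=a_k\xi_k',\quad y_{k+1}=g_\zeta(z_k)+w_{k+1}.
\end{align*}
We have $\psi_k(z_k)=1$, and (\ref{eq:sep}) gives $\psi_i(z_k)=0$ for $i>k$. Therefore
\begin{align}\label{eq:two}
y_{k+1}=g_\zeta(z_k)+w_{k+1}=u_k+\big[a_k(\zeta_k-v_k)+w_{k+1}\big].
\end{align}

First condition on the whole sequence $\zeta$. The $v_k$ are then independent, with densities $(1+\zeta_kv)\varpi(v)$ of uniformly bounded Fisher information. The regressors are independent, and the density of $\varphi_k$ is a product in the coordinates $(z,u-g_{<k}(z),x')$. Since $\nabla g_{<k}$ is uniformly bounded on its support, its Fisher information is at most $Ca_k^{-2}\le I_0\delta_k^{-2}$. So for each $\zeta$, the first expression in (\ref{eq:two}) is a system of rank $r$ that satisfies Assumptions \ref{as:noise}--\ref{as:nondeg}.

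Now do not condition on $\zeta$. Let $\mathcal F_k$ be generated by $\xi_i,\xi_i',v_i,w_i$ for $i\le k$ and by $\zeta_i$ for $i<k$. Then $\varphi_k$ is $\mathcal F_k$-measurable and $\E[\zeta_k|\mathcal F_k]=v_k$. So the bracket in (\ref{eq:two}) satisfies Assumption \ref{as:noise}. Given $\mathcal F_{k-1}$ and $\zeta_{k-1}$, the density of $\varphi_k$ is again a product in the same coordinates, and Assumption \ref{as:score} holds by Remark \ref{rem:score}. Thus the second expression in (\ref{eq:two}) is a linear system of rank one that satisfies Assumptions \ref{as:noise}--\ref{as:nondeg}.

The law of this rank-one system is the mixture over $\zeta$ of the laws of the rank-$r$ systems, all of which have the same $\Pi$. Suppose an estimator is consistent for each of them. By dominated convergence, under the rank-one system it converges in probability to $r$, or to that $\Pi$. It is therefore inconsistent for the rank-one system.

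\subsection{Proof of Theorem \ref{th:rate}}

We keep the common setup and the function $\psi$ of Appendix E. Let $\epsilon=\underline\gamma_N\le1$ and $a_k=\kappa^s\delta_k$. Let $\eta_k,\eta_k'$ be further independent variables with density $\varpi$. For points $c_k\in B_k$ chosen below, set
\begin{align*}
z_k=c_k+a_k\xi_k,\qquad u_k=a_k(\eta_k-\eta_k'),\qquad x_k'=a_k\xi_k' .
\end{align*}
Assumption \ref{as:score} holds with a fixed $I_0$. It also holds conditionally on the sequence $\eta$, and conditionally on the sequence $\eta'$.

We compare links applied to $z$ with links applied to $\tilde z=z+\epsilon ue_1$. Orthonormalizing the second set of coordinates changes $C^s$ norms by a bounded factor. The two projections are at distance $\sqrt2\,\epsilon/\sqrt{1+\epsilon^2}\ge\epsilon$.

\emph{The choice $\epsilon=\Lambda_N^{-1/2}$.} Let $c_k$ be the center of $B_k$, and compare $\bar g(z)$ with $\bar g(\tilde z)=\bar g(z)+\epsilon u$. The divergence between the laws of $N$ observations is $\frac12\epsilon^2\sum_{k\le N}\E u_k^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. So under one of the two systems, the error is at least $\epsilon/2$ with probability at least $1/4$.

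\emph{The choice $\epsilon=(\sum_{k\le N}\delta_k^{r/s})^{-s/r}$.} For $k\le N$ put $h_k=4\max\{a_k,(\epsilon a_k)^{1/s}\}$. This sequence is nonincreasing. Since $\sum_k\delta_k^r<\infty$, we have $\sum_{k\le N}h_k^r\le C\kappa^r$, uniformly in $N$. For small $\kappa$, a volume count lets us choose $c_k\in B_k$ with $\|c_k-c_i\|>2h_i$ for $i<k\le N$. For $k>N$, let $c_k$ be the center of $B_k$.

The functions $\psi_k(z)=\psi((z-c_k)/h_k)$, $k\le N$, have disjoint supports, and $\epsilon a_k\le h_k^s$. Hence the links
\begin{align*}
g_\eta=\bar g+\epsilon\sum_{k\le N}a_k\eta_k\psi_k
\end{align*}
are uniformly bounded in $C^s$ on bounded sets and lie within $C\kappa^{s-1}$ of $\bar g$ in $C^1$. Both $z_k$ and $\tilde z_k$ lie within $h_k/2$ of $c_k$. So for $k\le N$,
\begin{align*}
g_\eta(z_k)=\bar g(z_k)+\epsilon a_k\eta_k=\bar g(\tilde z_k)+\epsilon a_k\eta_k'=g_{\eta'}(\tilde z_k).
\end{align*}
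Let $y_{k+1}$ be this common value plus $w_{k+1}$. Conditioning on $\eta$ represents the law of the first $N$ observations as a mixture of admissible systems with the first projection. Conditioning on $\eta'$ represents the same law as a mixture of admissible systems with the second projection.

Under this law, any estimator is at distance at least $\epsilon/2$ from one of the two projections with probability at least $1/2$. The same then holds for some system in the corresponding mixture. This completes the proof.

\end{document}
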